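# SAFEGUARDED LEARNED CONVEX OPTIMIZATION WITH OPTIMAL USE OF THE LEARNED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned optimizers can be very fast on familiar data and can diverge on other data. Heaton, Chen, Wang and Yin guard them with a residual test and a Krasnosel'skiĭ-Mann fallback. They prove that the iterates approach the solution set when the dimension is finite and the residual is coercive. We give a safeguard whose iterates converge strongly for every nonexpansive operator with a fixed point on a Hilbert space, whatever is learned. Its residual after $k$ iterations is $O(1/k)$. Moreover, the leading term of the bound depends only on the distance from a solution to the *affine hull* of the learned proposals, including the rejected ones. If a solution lies within $R$ of the hull of $n$ proposals and within $D$ of the initial point, then $O(R/\varepsilon+n\log(D/\varepsilon))$ operator evaluations give residual $\varepsilon$, in any dimension. At high accuracy, we prove a matching lower bound for all deterministic methods.

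## 1 INTRODUCTION

Many convex optimization algorithms, such as proximal gradient, Douglas-Rachford splitting and ADMM, seek a fixed point of a nonexpansive operator $T$. Learning to optimize (L2O) replaces their updates by trained ones (Gregor & LeCun, 2010). Since a trained update may fail on unfamiliar data, Heaton et al. (2020) introduced the Safeguarded Krasnosel'skiĭ-Mann (SKM) method. It accepts a learned proposal if its residual is small and applies $T$ otherwise. Their Theorem 3.1 states that the distance from the iterates to the fixed point set tends to zero, provided the space is finite dimensional, $T$ is averaged, $\mathrm{Id}-T$ is coercive, and the acceptance thresholds vanish.

That theorem gives no rate, and its conclusion is the same for good and bad learners. Yet even a rejected proposal may be informative, for instance by having the right direction and the wrong length. This leads to our question:

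> *How much can a safeguard provably gain from learned proposals that it cannot trust?*

Let $L_n$ be the affine hull of the initial point $x^1$ and the first $n$ proposals. We construct a safeguard that evaluates $T$ twice per iteration and satisfies, for every fixed point $z$,

$$\|x^{k+1}-T(x^{k+1})\|\le \frac{2240}{k}\Big(d_{L_n}(z)+\theta\,\|z-x^1\|\Big). \tag{1}$$

In one version, $\theta$ is an arbitrarily small constant chosen by the user, (1) holds for all $n\le k/(560\ln(1/\theta))$ at once, and the iterates converge strongly. In another, $n$ is fixed and $\theta=e^{-k/(560n)}$. Up to a constant factor and the term containing $\theta$, this is the rate of an optimal method started at the best affine combination of the proposals in hindsight.

**Related Works.** Residual safeguards appear in SuperMann (Themelis & Patrinos, 2019) and in globalized Anderson acceleration (Zhang et al., 2020; Bian & Li, 2026). The later version of SKM (Heaton et al., 2023) adds the step length to the test and obtains convergence of the whole sequence. We borrow that idea. Martin & Belgioioso (2026) learn summable perturbations of the Krasnosel'skiĭ-Mann (KM) iteration and prove convergence, with local rates under metric subregularity. Banert et al. (2024) preserve worst-case objective rates in composite minimization. These guarantees show that learning does not destroy convergence. They do not improve when the proposals merely span a good subspace.

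Without learning, the iteration of Halpern (1967) has residual at most $2\|z-x^1\|/(k+1)$ after $k$ steps (Lieder, 2021; Kim, 2021), which is optimal (Park & Ryu, 2022). Learned warm starts (Sambharya et al., 2024; Srinivas & Blum, 2024) replace the initial distance by the distance to a predicted point, which can be arbitrarily larger than $d_{L_n}(z)$. When the *whole space* has dimension $n$, inscribed ellipsoids give residual $\varepsilon$ in $O(n\log(1/\varepsilon))$ evaluations (Huang et al., 1999). Subspace information is also used by augmented Krylov methods for linear systems (Saad, 1997) and by methods for saddle problems with a small block of variables (Gladin et al., 2020; Fomin & Gasnikov, 2026). We know of no earlier bound like (1) for general nonexpansive operators.

**Our Contribution.** By changing the fallback and the acceptance test, we remove coercivity, averagedness and finite dimensionality from the theorem of Heaton et al. (2020), and we obtain strong convergence. Our main contribution is the rate (1). Up to constants, it contains the Halpern and inscribed ellipsoid bounds as extreme cases, and it shows that their costs add. We also prove that the resulting complexity is optimal at high accuracy.

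**Outline.** Section 2 fixes the setting. Section 3 presents the method and the main results, and Section 4 describes the fallback. Section 5 gives the lower bound. Sections 6 and 7 contain a discussion and conclusions. All proofs are in the Appendix.

## 2 FIXED POINT METHODS

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\to\mathcal H$ be nonexpansive, i.e., $1$-Lipschitz. We seek a point of the closed convex set $\mathrm{Fix}(T)$. The distance from $x$ to a set $C$ is $d_C(x)$. Put

$$S:=\mathrm{Id}-T,\qquad G:=\tfrac12S,\qquad J:=\mathrm{Id}-G.$$

Then $G$ is monotone and $1$-Lipschitz, because

$$\langle Gx-Gy,\,Jx-Jy\rangle=\tfrac14\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\ge0. \tag{2}$$

A *weight* is a self-adjoint operator $\Sigma\succeq\mathrm{Id}$ such that $\Sigma-\mathrm{Id}$ has finite rank. Its determinant is the product of its eigenvalues different from $1$, with multiplicity. We always write $Q:=\Sigma^{-1}$, and $\|x\|_A:=\langle x,Ax\rangle^{1/2}$ for positive definite $A$. We will freely use

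$$\|Qx\|\le\|x\|_Q\le\|x\|\le\|x\|_\Sigma,\qquad \|x\|\le(\det\Sigma)^{1/2}\|x\|_Q,\qquad |\langle x,y\rangle|\le\|x\|_\Sigma\|y\|_Q.$$

## 3 AFFINE HULL SAFEGUARDED METHOD

As in SKM, the proposals are $y^k=T_{L2O}(x^k;\zeta^k)$, with no restriction on $T_{L2O}$ or $\zeta^k$. In effect, they are arbitrary points of $\mathcal H$. Let $\Pi_n$ be the orthogonal projection onto $\mathrm{span}\{y^j-x^1:j\le n\}$, with $\Pi_0=0$. Thus $L_n=x^1+\mathrm{range}(\Pi_n)$.

SKM accepts $y^k$ when $\|S(y^k)\|\le(1-\delta)\mu_k$. Two examples explain why a different method is needed.

*Example* 3.1. Let $\mathcal H=\mathbb R$, $\eta=1-\delta\in(0,1)$ and $\ell\ge1$. Set $S(x)=\max\{x,-\eta\}$ for $x\ge-\ell$ and $S(x)=x+\ell-\eta$ for $x<-\ell$. Then $T$ is averaged, $S$ is coercive and $\mathrm{Fix}(T)=\{0\}$. Run SKM with $x^1=\mu_1=1$, nonincreasing $\mu_k$, $y^1=-\ell$, and $y^k=2$ afterwards. Only $y^1$ is accepted, and $|S(x^k)|=\eta$ for $2\le k\le\ell+1$. Hence SKM has no rate in terms of the initial distance, even under its own assumptions. $\triangle$

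*Example* 3.2. Let $z\in\mathrm{Fix}(T)$ and $y^1=x^1+\gamma(z-x^1+e)$ with $\gamma\ne0$. A badly scaled $\gamma$ makes $y^1$ useless as an iterate or a warm start. Nevertheless, $d_{L_1}(z)\le\|e\|$. $\triangle$

---

**Method 1** Affine Hull Safeguard (AHS)

Choose $x^1\in\mathcal H$. For $k=1,2,\dots$:

1. Choose $\zeta^k$ and $\mu_k\in[0,\infty]$, and set $y^k=T_{L2O}(x^k;\zeta^k)$.
2. Advance the fallback process by one evaluation of $T$. Let $b^k$ be the output of its last completed phase, or $x^1$ if there is none.
3. If $\|S(y^k)\|\le\|S(b^k)\|$ and $\|y^k-x^k\|\le\mu_k$, accept the proposal: $x^{k+1}=y^k$.
4. Otherwise let $x^{k+1}$ be whichever of $x^k$ and $b^k$ has the smaller residual.

---

The *fallback process* runs in phases $i=0,1,\dots$. Phase $i$ lasts exactly $70\cdot2^i$ iterations and idles if it finishes early. It begins by choosing a weight $\Sigma_i$, which may depend on everything seen so far. Following Haugazeau (1968), it then projects $x^1$ onto an outer approximation of $\mathrm{Fix}(T)$:

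$$c_i:=\underset{x\in P_i}{\arg\min}\ \|x-x^1\|_{Q_i},\qquad P_i:=\{x:\langle Gc_j,Jc_j-x\rangle\ge0\ \text{ for all } j<i\}. \tag{3}$$

Finally, it runs Algorithm 2 of Section 4 on the input $(c_i,\Sigma_i,2^i)$. The residuals of $x^k$ and $b^k$ are already known when needed, so each iteration evaluates $T$ at most twice.

Let $i(k)$ be the last phase completed by iteration $k$. If there is none, set $i(k)=-1$ and $Q_{-1}=\mathrm{Id}$. Only the first of the following assumptions concerns the problem. The others concern parameters chosen by the user.

*Assumption* 1. The operator $T$ is nonexpansive and $\mathrm{Fix}(T)\neq\emptyset$. ◇

*Assumption* 2. For each $i$, $\ln\det\Sigma_i\le2^i$. ◇

*Assumption* 3. For some finite $\kappa$, we have $\Sigma_0\preceq\Sigma_1\preceq\dots\preceq\kappa^2\mathrm{Id}$. The sum of $\mu_k$ over the accepted iterations is finite. ◇

*Remark* 3.1. The condition on $\mu_k$ holds for the Geometric Sequence rule of Heaton et al. (2020), which shrinks $\mu_k$ by a fixed factor at each acceptance.

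**Theorem 3.1.** *Let $\{x^k\}$ be generated by the AHS method with arbitrary proposals, and let Assumptions 1 and 2 hold.*

*(i) For all $k\ge1$ and all $z\in\mathrm{Fix}(T)$,*

$$\|S(x^{k+1})\|\le\frac{2240}{k}\,\|z-x^1\|_{Q_{i(k)}}\le\frac{2240}{k}\,\|z-x^1\|. \tag{4}$$

*(ii) If Assumption 3 holds, then $\{x^k\}$ converges strongly to a point of $\mathrm{Fix}(T)$.*

*(iii) If $\mathcal H$ is finite dimensional and $\mathrm{Fix}(T)$ is bounded, then $\{x^k\}$ is bounded and $d_{\mathrm{Fix}(T)}(x^k)\to0$, even without Assumption 3.*

Coercivity of $S$ makes $\mathrm{Fix}(T)$ bounded, so part (iii) covers the setting of the SKM theorem. Table 1 lists weights that turn (4) into (1).

Table 1: Choices of weights. The first and third rows apply to all $n\ge1$ simultaneously.

| Name | Weight $\Sigma_i$ | Range of $k$ | $\theta$ |
|---|---|---|---|
| Capped$(\kappa)$, $\kappa\ge e$ | $\mathrm{Id}+(\kappa^2-1)\Pi_{\lfloor2^{i-1}/\ln\kappa\rfloor}$ | $k\ge560\,n\ln\kappa$ | $1/\kappa$ |
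| Fixed Depth$(n)$ | $\mathrm{Id}+(e^{2^i/n}-1)\Pi_{\min\{n,2^i\}}$ | $k\ge280\,n$ | $e^{-k/(560n)}$ |
| Harmonic | $\exp\Big(\frac{2^i}{i+1}\sum_{j=1}^{2^i}\frac{\Pi_j-\Pi_{j-1}}{j}\Big)$ | $k\ge280\,n$ | $e^{-k/(560n\log_2k)}$ |

**Corollary 3.1.** *Let Assumption 1 hold. Each choice in Table 1 satisfies Assumption 2 and gives (1) for all $z\in\mathrm{Fix}(T)$, with the listed $\theta$ and range of $k$. With Capped weights and $\mu_k$ as in Remark 3.1, the iterates also converge strongly to a fixed point.*

*Remark* 3.2. If $\mu_k=\infty$, then also $\|S(x^{k+1})\|\le\|S(y^k)\|$. Supplying the iterates of SKM, or of any other scheme, as proposals therefore retains that scheme's residual bounds in addition to (1).

## 4 THE FALLBACK ROUTINE

A phase has three parts. A cutting rule chooses the evaluation points, a convex combination of the results provides an anchor, and Halpern's iteration is run from that anchor.

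### 4.1 A CUTTING RULE

Fix a weight $\Sigma$ and a number $r_0>0$. In round $t=1,2,\dots$, the rule selects a point $p_t$ and then receives a unit vector $h_t$. In $\mathcal H\times\mathbb R$, define

$$a_0:=(0,-1),\qquad a_t:=(h_t,-\langle h_t,p_t\rangle).$$

Let $E_t$ be the span of $\mathrm{range}(\Sigma-\mathrm{Id})$ and $h_1,\dots,h_{t-1}$. Any finite dimensional subspace $E\supseteq E_t$ is invariant under $Q$, and we put $W:=Q|_E\oplus r_0^2$. For $m\in E\times\mathbb R$ and a positive definite operator $C$ on $E\times\mathbb R$, set

$$\Phi(m,C):=\|m\|_W^2+\mathrm{tr}(WC-\mathrm{Id})-\ln\det(WC)\ \ge0,$$

$$\phi_t:=\min\big\{\Phi(m,C):\ \langle a_j,m\rangle+\|a_j\|_C\le0\ \text{ for }0\le j<t\big\}. \tag{5}$$

This program is convex in $(m,C^{1/2})$. The rule solves it with $E=E_t$, writes the optimal $m$ as $(v,s)$, and selects $p_t:=v/s$. The constraint for $a_0$ ensures $s>0$.

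The rule is a regularized form of the inscribed ellipsoid method of Tarasov et al. (1988), whose volume argument we adapt. The function $\Phi$ is twice a Gaussian relative entropy. Objectives and constraints of this kind occur in confidence-weighted learning (Crammer et al., 2008), and log-determinant mistake bounds occur for the second-order perceptron (Cesa-Bianchi et al., 2005). The extra coordinate $s$ removes the need to know the distance to a solution.

### 4.2 ONE PHASE

---

**Algorithm 2** Fallback phase with input $(c,\Sigma,N)$, in coordinates translated so that $c=0$

1. Set $g_0=G(0)$. If $g_0=0$, return $c$. Otherwise set $r_0=e^{-N/2}\|g_0\|/\sqrt N$ and $M=68N$.
2. For $t=1,\dots,M$, obtain $p_t$ from the cutting rule and set
$$g_t=Gp_t,\qquad u_t=Jp_t,\qquad f_t=g_t+\frac{Qp_t}{6N}.$$
Give the rule $h_t=f_t/\|f_t\|$, or any unit vector if $f_t=0$.
3. Writing $\bar p,\bar g,\bar u$ for the $\lambda$-weighted averages of $p_t,g_t,u_t$, find a probability vector $\lambda\in\mathbb R^M$ minimizing
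$$\Psi(\lambda):=\sum_{t=1}^M\lambda_t\langle g_t,u_t\rangle+\frac{\|\bar p\|_Q^2}{12N}+7N\|\bar g\|_\Sigma^2.$$
4. If $\Psi(\lambda)>8N\|g_0\|^2$, return $c$.
5. Set $q_1=\bar u$ and $q_{j+1}=(\bar u+jTq_j)/(j+1)$. Return $q_N$ together with its residual.

---

This uses at most $1+68N+N\le70N$ evaluations of $T$.

**Proposition 4.1.** *Let Assumption 1 hold, let $N\ge1$ be an integer with $\ln\det\Sigma\le N$, and put $R:=\min_{z\in\mathrm{Fix}(T)}\|z-c\|_Q$. The output $b$ of Algorithm 2 satisfies*

$$\|S(b)\|\le 8R/N\qquad\text{and}\qquad\|b-c\|_Q\le30R. \tag{6}$$

The residual in (6) is measured in the original norm, whereas $R$ is measured in the smaller norm $\|\cdot\|_Q$. The operator $T$ need not be nonexpansive in that smaller norm.

## 5 WORST-CASE EXAMPLES

Let $\mathcal H=\ell_2$ and $x^1=0$. Let the proposals be the coordinate vectors $y^j=e_j$ for $j\le n$, and $y^j=0$ afterwards. For $0\le R\le D$, let $\mathcal C(n,R,D)$ be the class of nonexpansive operators having a fixed point $z$ with $d_{L_n}(z)\le R$ and $\|z\|\le D$.

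**Theorem 5.1.** *For every deterministic method that evaluates $T$ at $k$ points and then outputs $\hat x$, there is $T\in\mathcal C(n,R,D)$ with*

$$\|S(\hat x)\|\ge\max\Big\{\frac{2R}{k+1},\ \frac{D}{n^2}\,2^{-12(1+k/n)}\Big\}. \tag{7}$$

*Consequently, if $D/\varepsilon\ge(64n)^4$, the number of evaluations needed to guarantee residual $\varepsilon$ on this class is*

$$\Theta\big(R/\varepsilon+n\log(D/\varepsilon)\big). \tag{8}$$

*AHS attains this order with Fixed Depth$(n)$ weights, without knowing $R$, $D$ or $\varepsilon$. It also attains it with Capped$(D/\varepsilon)$ weights.*

The first term of (7) is due to Park & Ryu (2022), and we repeat their construction for completeness. The second adapts the nested cubes of Nemirovski & Yudin (1983) to proximal operators, using offsets as in Guzmán & Nemirovski (2015). A recent preprint (arXiv:2612.31196) gives related bounds of order $n\log(1/\varepsilon)/\log n$ for self-maps of cubes and $\ell_p$ balls.

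## 6 DISCUSSION

The bound (1) suggests a training objective: the outputs of an $n$-layer network need only span a set that passes near a solution. If $L_n$ contains a solution, Fixed Depth weights give linear decay of the residual without an error bound or strong convexity, even if every proposal is rejected. Theorem 3.1 also permits weights built offline, for example from principal components of training solutions.

Our bounds count evaluations of $T$ and assume that the auxiliary convex programs are solved exactly. These programs grow with $k$, so an iteration costs much more than an SKM iteration unless $T$ is expensive. The constant $2240$ has not been optimized and is far from Halpern's constant $2$. We make no claim about empirical performance. Optimality in (8) is proved only for deterministic methods and in the stated accuracy range.

## 7 CONCLUSION

A safeguard can guarantee strong convergence for every nonexpansive problem with a solution, while competing with the best affine combination of the learned proposals. Each proposal adds only logarithmically many evaluations, and this cost is unavoidable at high accuracy. It remains open whether the leading constant can be reduced to $2+o(1)$, and whether inexpensive updates can achieve the same bound.

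## REFERENCES

- S. Banert, J. Rudzusika, O. Öktem, J. Adler. Accelerated forward-backward optimization using deep learning. *SIAM J. Optim.*, 2024.
- W. Bian, Z. Li. A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems. arXiv:2609.28950, 2026.
- R. Burachik, C. Sagastizábal, B. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer, 1999.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
- K. Crammer, M. Dredze, F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.
- J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
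- E. Gladin et al. Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280, 2020.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Paris, 1968.
- H. Heaton, X. Chen, Z. Wang, W. Yin. Safeguarded learned convex optimization with guaranteed convergence. Manuscript; see also arXiv:2003.01880, 2020.
- H. Heaton, X. Chen, Z. Wang, W. Yin. Safeguarded learned convex optimization. *AAAI*, 2023.
- Z. Huang, L. Khachiyan, K. Sikorski. Approximating fixed points of weakly contracting mappings. *J. Complexity*, 1999.
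- D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 2021.
- F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.
- A. Martin, G. Belgioioso. Learning to accelerate Krasnosel'skii-Mann fixed-point iterations with guarantees. arXiv:2601.07665, 2026.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*. arXiv:2612.31196, 2026.
- J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- Y. Saad. Analysis of augmented Krylov subspace methods. *SIAM J. Matrix Anal. Appl.*, 1997.
- R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. *JMLR*, 2024.
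- V. Srinivas, A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.
- S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.
- A. Themelis, P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control*, 2019.
- J. Zhang, B. O'Donoghue, S. Boyd. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. *SIAM J. Optim.*, 2020.

## A APPENDIX

We first analyze the fallback, then prove the convergence results, and finally prove the lower bound.

### A.1 PROOFS FOR THE FALLBACK ROUTINE

**Lemma A.1.** *The cutting rule is well defined. If $w\in\mathcal H$ and $r\ge r_0$ satisfy $\langle h_t,p_t-w\rangle\ge r$ for $t=1,\dots,M$, then*

$$2M\ln\tfrac98\le\frac{3\|w\|_Q^2}{r^2}+\ln\det\Sigma+2\ln\frac r{r_0}+2. \tag{9}$$

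*Proof.* We show that $\phi_t$ is attained and independent of $E$ (Step 1), that each round increases it (Step 2), and that $w$ yields an upper bound on it (Step 3).

**Step 1:** The sublevel sets of $\Phi$ are compact subsets of $\{(m,C):C\succ0\}$, so (5) has a minimizer whenever it is feasible. It is feasible if some $m$ satisfies $\langle a_j,m\rangle<0$ for all $j<t$, since $C$ may be taken small. This holds for $t=1$. A minimizer $(m,C)$ in round $t$ satisfies these strict inequalities, and $\langle a_t,m\rangle=0$ by the choice of $p_t$. Hence $m-\epsilon a_t$ satisfies the strict inequalities of round $t+1$ for small $\epsilon>0$.

Now decompose $E\times\mathbb R=(E_t\times\mathbb R)\oplus E'$ orthogonally, and note that $W$ is the identity on $E'$. Write $m=(m',m'')$, and let $C',C''$ be the diagonal blocks of $C$. The constraints involve only $(m',C')$. Fischer's inequality $\det C\le\det C'\det C''$ gives

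$$\Phi(m,C)\ge\Phi(m',C')+\|m''\|^2+\mathrm{tr}(C''-\mathrm{Id})-\ln\det C''\ge\Phi(m',C').$$

Equality holds for $m''=0$ and $C=C'\oplus\mathrm{Id}$. Enlarging $E$ therefore preserves $\phi_t$ and the optimality of the selected $m$. From now on, fix one $E$ containing $E_{M+1}$ and $w$.

**Step 2:** Let $(m_0,C_0)$ and $(m_1,C_1)$ be the minimizers in rounds $t$ and $t+1$. Put $d=m_1-m_0$ and $\bar m=(m_0+m_1)/2$. For invertible $A$, the substitution

$$(m,C,W,a_j)\mapsto(Am,\ ACA^\top,\ A^{-\top}WA^{-1},\ A^{-\top}a_j)$$

preserves $\Phi$ and the constraints. Within this step we may thus assume $C_1=\mathrm{Id}$ and $C_0=\Lambda^2$, where $\Lambda$ is diagonal with positive entries. Since $\langle a_t,m_0\rangle=0$ and $\langle a_t,m_1\rangle\le-\|a_t\|$, we have $\|d\|\ge1$. For each $a=a_j$ with $j<t$,

$$\alpha_0:=-\langle a,m_0\rangle\ge\|\Lambda a\|,\qquad\alpha_1:=-\langle a,m_1\rangle\ge\|a\|.$$

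If some entry of $\Lambda$ is at least $2$, set $\bar C=((\mathrm{Id}+\Lambda)/2)^2$. The triangle inequality gives $\|a\|_{\bar C}\le(\alpha_0+\alpha_1)/2$. Also $\det\bar C\ge\frac98\det\Lambda$, because $(1+\beta)^2/(4\beta)$ is at least $1$ for $\beta>0$ and at least $9/8$ for $\beta\ge2$.

Otherwise, set $\bar C=\Lambda+dd^\top/4$. Then

$$\|a\|_{\bar C}^2\le\alpha_0\alpha_1+\frac{(\alpha_0-\alpha_1)^2}4=\Big(\frac{\alpha_0+\alpha_1}2\Big)^2,\qquad\det\bar C=\Big(1+\frac{\langle d,\Lambda^{-1}d\rangle}4\Big)\det\Lambda\ge\frac98\det\Lambda.$$

In both cases $(\bar m,\bar C)$ is feasible in round $t$. Moreover, $\bar C\preceq\frac12(C_0+C_1)+\frac14dd^\top$, so

$$\bar C+\bar m\bar m^\top\preceq\tfrac12(C_0+m_0m_0^\top)+\tfrac12(C_1+m_1m_1^\top).$$

Take the trace against $W$ and use $\ln\det\Lambda=\frac12(\ln\det C_0+\ln\det C_1)$. This gives

$$\phi_t\le\Phi(\bar m,\bar C)\le\tfrac12(\phi_t+\phi_{t+1})-\ln\tfrac98.$$

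Since $\phi_1\ge0$, it follows that $\phi_{M+1}\ge2M\ln\frac98$.

**Step 3:** In the original coordinates, set

$$\omega=(w,1)/r,\qquad m=\sqrt2\,\omega,\qquad C=(\mathrm{Id}_E\oplus0)+\omega\omega^\top.$$

Then $C\succ0$ and $\det C=r^{-2}$. The constraint for $a_0$ reads $(1-\sqrt2)/r\le0$. For $1\le t\le M$, the number $\sigma=-\langle a_t,\omega\rangle$ is at least $1$, so

$$\|a_t\|_C=\sqrt{1+\sigma^2}\le\sqrt2\,\sigma=-\langle a_t,m\rangle.$$

Thus $(m,C)$ is feasible in round $M+1$, and

$$\phi_{M+1}\le\frac{3(\|w\|_Q^2+r_0^2)}{r^2}+\mathrm{tr}(Q|_E-\mathrm{Id}_E)-1+\ln\det\Sigma+2\ln\frac r{r_0}.$$

As $Q\preceq\mathrm{Id}$ and $r_0\le r$, this proves (9). □

*Proof of Proposition 4.1.* We may assume $c=0$ and $g_0\ne0$. Let $z\in\mathrm{Fix}(T)$ have $\|z\|_Q=R$. Then

$$0<\|g_0\|\le\|z\|\le e^{N/2}R. \tag{10}$$

We bound $\Psi$ (Step 1), deduce an inequality for the anchor (Step 2), and analyze the Halpern steps (Step 3). Step 1 builds an accuracy certificate in the spirit of Nemirovski et al. (2010). Step 2 uses the transportation formula of Burachik et al. (1999), and Step 3 starts from the standard Halpern potential (Diakonikolas, 2020).

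**Step 1:** Suppose first that $R\le N\|g_0\|$, and put $r=R/\sqrt N$. By (10), $1\le r/r_0\le Ne^{N/2}$. For $\|w\|_Q\le2R$, the right side of (9) is at most

$$12N+N+(N+2\ln N)+2\le16N<136N\ln\tfrac98=2M\ln\tfrac98.$$

By Lemma A.1, each such $w$ therefore has an index $t\le M$ with

$$\langle f_t,p_t-w\rangle\le r\|f_t\|\le r\|g_t\|+\frac{R\|p_t\|_Q}{6N}.$$

On the other hand, $p_t=u_t+g_t$ gives

$$\langle f_t,p_t-w\rangle\ge\langle g_t,u_t-w\rangle+\|g_t\|^2+\frac{\|p_t\|_Q^2-2R\|p_t\|_Q}{6N}.$$

Define $\psi_t(w):=\langle g_t,u_t-w\rangle+\|p_t\|_Q^2/(12N)$. For this index,

$$\psi_t(w)\le r\|g_t\|-\|g_t\|^2+\frac{3R\|p_t\|_Q-\frac12\|p_t\|_Q^2}{6N}\le\frac{r^2}4+\frac{3R^2}{4N}=\frac{R^2}N.$$

Thus the convex set $\{(\psi_t(w))_{t\le M}:\|w\|_Q\le2R\}$ misses the open orthant $(R^2/N,\infty)^M$. Separating them yields a probability vector $\lambda$ with $\sum_t\lambda_t\psi_t(w)\le R^2/N$ whenever $\|w\|_Q\le2R$. Maximizing over $w$ and using convexity of $\|\cdot\|_Q^2$, we obtain

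$$\sum_t\lambda_t\langle g_t,u_t\rangle+\frac{\|\bar p\|_Q^2}{12N}+2R\|\bar g\|_\Sigma\le\frac{R^2}N. \tag{11}$$

By (2), $\sum_t\lambda_t\langle g_t,u_t\rangle\ge\langle\bar g,z\rangle\ge-R\|\bar g\|_\Sigma$. Hence (11) gives $\|\bar g\|_\Sigma\le R/N$, and then

$$\min_\lambda\Psi(\lambda)\le8R^2/N. \tag{12}$$

In particular, Line 4 does not return when $R\le N\|g_0\|$.

Suppose instead that $R>N\|g_0\|$. If Line 4 returns $c$, then (6) holds because $\|S(c)\|=2\|g_0\|<2R/N$. If it does not, then $\min\Psi\le8N\|g_0\|^2$, and (12) holds again. It remains to analyze Line 5 under (12).

**Step 2:** Let $\lambda$ now be the minimizer from Line 3. By (2),

$$\tau:=\sum_t\lambda_t\langle g_t,u_t\rangle-\langle\bar g,\bar u\rangle=\frac12\sum_{s,t}\lambda_s\lambda_t\langle g_s-g_t,u_s-u_t\rangle\ge0.$$

Since $\bar u=\bar p-\bar g$, we have

$$-\langle\bar g,\bar u\rangle\le\|\bar g\|^2+4N\|\bar g\|_\Sigma^2+\frac{\|\bar p\|_Q^2}{16N}.$$

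Together with $\|\bar g\|\le\|\bar g\|_\Sigma$ and (12), this yields

$$\tau+2N\|\bar g\|^2+\frac{\|\bar p\|_Q^2}{48N}\le\Psi(\lambda)\le\frac{8R^2}N. \tag{13}$$

For any $x\in\mathcal H$, averaging the inequalities $\langle Gx-g_t,Jx-u_t\rangle\ge0$ with weights $\lambda_t$ gives

$$\langle Gx,\bar u-Jx\rangle\le\tau+\langle\bar g,\bar u-Jx\rangle. \tag{14}$$

**Step 3:** We claim that

$$j\|Gq_j\|^2\le\langle Gq_j,\bar u-Jq_j\rangle\quad\text{for all }j\ge1. \tag{15}$$

For $j=1$ this is an equality. Assume it for $j$, and write $g=Gq_j$, $u=Jq_j$, $q=q_{j+1}$ and $g'=Gq$. Since $Tq_j=u-g$, the update gives

$$q-u+g=\frac{\bar u-q}j,\qquad(j+1)(q-u)=\bar u-u-jg.$$

The second identity and (15) show that $\langle g,q-u\rangle\ge0$. By (2) and the first identity,

$$0\le\langle g'-g,\,q-g'-u\rangle=\frac{\langle g',\bar u-q\rangle}j-\|g'\|^2-\langle g,q-u\rangle.$$

Thus $\langle g',\bar u-q\rangle\ge j\|g'\|^2$. Adding $\|g'\|^2$ proves (15) for $j+1$.

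Put $B=\max_{j\le N}j\|Gq_j\|$. The update also gives $j(q_j-\bar u)=-2\sum_{l<j}l\,Gq_l$. Hence, for $j\le N$,

$$\|q_j-\bar u\|\le\frac{2(j-1)}jB,\qquad\|Jq_j-\bar u\|\le2B.$$

Apply (14) and (15) at an index attaining $B$ to get

$$B^2\le N\tau+2N\|\bar g\|B\le N\tau+2N^2\|\bar g\|^2+\tfrac12B^2.$$

By (13), $B\le4R$, so $\|S(q_N)\|\le2B/N\le8R/N$. Using (13) once more,

$$\|q_N\|_Q\le\|\bar p\|_Q+\|\bar g\|+\|q_N-\bar u\|\le\sqrt{384}\,R+2R+8R\le30R.\qquad\square$$

### A.2 PROOFS OF THE CONVERGENCE RESULTS

*Proof of Theorem 3.1.* Step 1 proves (i). Steps 2 and 3 prove (ii), first for the fallback and then for the iterates. Step 4 proves (iii).

**Step 1:** Both branches of Method 1 give $\|S(x^{k+1})\|\le\|S(b^k)\|$. If $k<70$, then $b^k=x^1$, and (4) follows from $\|S(x^1)\|\le2\|z-x^1\|$.

Otherwise let $i=i(k)$. Phase $i+1$ ends at iteration $70(2^{i+2}-1)>k$, so

$$2^i>k/280. \tag{16}$$

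By (2), $\mathrm{Fix}(T)\subseteq P_i$. Since $c_i$ is the projection of $x^1$ onto $P_i$ in the norm $\|\cdot\|_{Q_i}$, we have $\|z-c_i\|_{Q_i}\le\|z-x^1\|_{Q_i}$. Proposition 4.1 and (16) now give (4). In particular, $S(x^k)\to0$.

**Step 2:** Under Assumption 3, the operators $Q_i$ decrease and satisfy $Q_i\succeq\kappa^{-2}\mathrm{Id}$. Thus $\|x\|_*:=\lim_i\|x\|_{Q_i}$ is a Hilbert norm equivalent to $\|\cdot\|$. Let $c_*$ be the projection of $x^1$ onto $P:=\bigcap_iP_i$ in this norm. Then

$$\|c_i-x^1\|_*\le\|c_i-x^1\|_{Q_i}\le\|c_*-x^1\|_{Q_i}\longrightarrow\|c_*-x^1\|_*. \tag{17}$$

So $\{c_i\}$ is bounded. Its weak cluster points lie in $P$, because the sets $P_i$ are nested, closed and convex. By (17) and weak lower semicontinuity, each of them equals $c_*$. Weak convergence and (17) then imply $c_i\to c_*$ strongly.

Since $c_*\in P_{i+1}$, we have $\|Gc_i\|^2\le\langle Gc_i,c_i-c_*\rangle$. Hence $Gc_i\to0$ and $c_*\in\mathrm{Fix}(T)$. By (6), the output of phase $i$ lies within $30\kappa\|c_i-c_*\|$ of $c_i$. Therefore $b^k\to c_*$.

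**Step 3:** Set $\nu_k=\mu_k$ if $y^k$ is accepted, and $\nu_k=0$ otherwise. Then $\sum_k\nu_k<\infty$. Call $k$ a *reset* if $x^{k+1}=b^k$. At every other index, $\|x^{k+1}-x^k\|\le\nu_k$.

If there are finitely many resets, then $\{x^k\}$ is Cauchy, and its limit is a fixed point by Step 1. Otherwise, let $j(k)$ be the last reset not exceeding $k$. Then $j(k)\to\infty$ and

$$\|x^{k+1}-c_*\|\le\|b^{j(k)}-c_*\|+\sum_{l>j(k)}\nu_l\longrightarrow0.$$

**Step 4:** Fix $z\in\mathrm{Fix}(T)$, and choose $\rho$ so that the open ball of radius $\rho$ about $z$ contains $\mathrm{Fix}(T)$. By compactness, $\gamma:=\min_{\|x-z\|=\rho}\|Gx\|^2>0$. For a unit vector $e$ and $s\ge\rho$, monotonicity of $G$ and (2) give

$$\|G(z+se)\|\ge\langle G(z+se),e\rangle\ge\langle G(z+\rho e),e\rangle\ge\gamma/\rho.$$

Since $Gx^k\to0$, the iterates eventually lie in the ball. All their cluster points are fixed points, so $d_{\mathrm{Fix}(T)}(x^k)\to0$. □

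*Proof of Corollary 3.1.* Each weight $\Sigma_i$ in Table 1 uses at most the first $2^i$ proposals. These are available when phase $i$ starts, at iteration $70(2^i-1)+1$. Assumption 2 follows from $\mathrm{rank}(\Pi_j-\Pi_{j-1})\le1$ and, in the last row, from $\sum_{j\le2^i}1/j\le i+1$.

Let $k$ be in the listed range and put $i=i(k)\ge0$. We apply (16) in each case.

*Capped.* Here $2^{i-1}/\ln\kappa>n$, so $\Sigma_i$ acts as $\kappa^2$ on $\mathrm{range}(\Pi_n)$.

*Fixed Depth.* Here $2^i>n$, so $\Sigma_i$ acts on that range as $e^{2^i/n}\ge e^{k/(280n)}$.

*Harmonic.* Here $2^i>n$ and $i+1\le\log_2k$. The range is invariant under $\Sigma_i$, with eigenvalues at least $e^{k/(280n\log_2k)}$.

In every case $Q_i\preceq(\mathrm{Id}-\Pi_n)+\theta^2\Pi_n$. Hence $\|z-x^1\|_{Q_i}\le d_{L_n}(z)+\theta\|z-x^1\|$, and (4) gives (1). Finally, Capped weights are nondecreasing and bounded by $\kappa^2\mathrm{Id}$, so Theorem 3.1(ii) applies. □

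### A.3 PROOF OF THE LOWER BOUND

*Proof of Theorem 5.1.* We regard the output as query number $k+1$. Step 1 gives the first term of (7), Steps 2 to 4 give the second, and Step 5 deduces (8).

**Step 1:** Call the queries $p_0,\dots,p_k$. After seeing $p_j$, choose a unit vector $v_j$ orthogonal to $p_0,\dots,p_j,v_0,\dots,v_{j-1}$. Define a linear map $V$ by $Vv_j=v_{j+1}$ for $j<k$, by $Vv_k=-v_0$, and by $V=0$ on the orthogonal complement of these vectors. Put

$$Tx=Vx+\frac{2R}{\sqrt{k+1}}v_0,\qquad v=\frac1{\sqrt{k+1}}\sum_{j=0}^kv_j.$$

Since $Vp_j=\sum_{l<j}\langle p_j,v_l\rangle v_{l+1}$, each answer uses only vectors already chosen. The operator $T$ is nonexpansive and fixes $Rv$, so $T\in\mathcal C(n,R,D)$. Finally, $\langle S(p_k),v\rangle=-2R/(k+1)$.

**Step 2:** By dilation we may assume $D=2\sqrt n$, the case $D=0$ being trivial. It suffices to construct $T$ on $L_n=\mathbb R^n$ and compose it with $\Pi_n$. Put

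$$\rho=\tfrac1{16},\qquad K=\lfloor k/n\rfloor+1,\qquad\eta=\rho^K/n,\qquad\beta_0=0,\qquad\beta_{l+1}=\beta_l-\tfrac12\rho^{2l}.$$

Pad the list of queries to length $Kn$ and label them $p_{l,j}$ in lexicographic order, where $0\le l<K$ and $1\le j\le n$. Set $o_0=0$.

At query $p_{l,j}$, choose $\xi_{l,j}$ to maximize $\langle\xi,p_{l,j}-o_l\rangle$ among the signed coordinate vectors whose coordinate has not yet been used at level $l$. After level $l$, set $o_{l+1}=o_l-\rho^l\sum_j\xi_{l,j}$. Define the convex pieces

$$\varphi_{l,0}(x)=\beta_l+\rho^l\big(\|x-o_l\|_\infty-2\rho^l\big),\qquad\varphi_{l,j}(x)=\beta_l+\rho^l\big(\langle\xi_{l,j},x-o_l\rangle-2j\eta\big).$$

Let $F_{l,j}$ be the maximum of all pieces up to $\varphi_{l,j}$, and let $F$ be the maximum of all pieces. We answer $p=p_{l,j}$ with

$$u=\mathrm{prox}_{\eta F_{l,j}}(p):=\underset{x}{\arg\min}\ \eta F_{l,j}(x)+\tfrac12\|x-p\|^2.$$

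Every piece is $1$-Lipschitz, so $\|u-p\|\le\eta$.

**Step 3:** We show that these answers agree with the nonexpansive operator $T=\mathrm{prox}_{\eta F}$. Since $F\ge F_{l,j}$, it is enough to prove $F(u)=F_{l,j}(u)$.

For $j'>j$, the choice of $\xi_{l,j}$ gives $\langle\xi_{l,j'},u-o_l\rangle\le\langle\xi_{l,j},u-o_l\rangle+2\eta$. Hence $\varphi_{l,j'}(u)\le\varphi_{l,j}(u)$.

For later levels, put $\omega=\max\{0,\|u-o_l\|_\infty-2\rho^l\}$. We have $\langle\xi_{l,j},u-o_l\rangle\ge-\eta$ and $(2n+1)\eta\le\rho^l/4$. Using $\varphi_{l,j}$ if $\omega=0$ and $\varphi_{l,0}$ otherwise, we get

$$F_{l,j}(u)\ge\beta_l-\tfrac14\rho^{2l}+\rho^l\omega. \tag{18}$$

The function $U_l(x):=\beta_l+\rho^l\|x-o_l\|_\infty$ dominates all pieces of level $l$. Since $\|o_{l+1}-o_l\|_\infty=\rho^l$, we also have $U_{l+1}\le U_l$. Every piece of a later level is therefore bounded at $u$ by

$$U_{l+1}(u)\le\beta_l-\tfrac12\rho^{2l}+\rho^{l+1}(3\rho^l+\omega)\le F_{l,j}(u).$$

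This proves consistency.

**Step 4:** Since $\|o_K-o_{l+1}\|_\infty\le\rho^l/15$, each piece of level $l$ has value at most $\beta_l-\frac{14}{15}\rho^{2l}\le\beta_K$ at $o_K$. Thus $F(o_K)\le\beta_K<0$. Also $F(x)\ge\|x\|_\infty-2$ for all $x$. Hence $F$ has a minimizer $z$ with $\|z\|\le2\sqrt n=D$, and $T\in\mathcal C(n,R,D)$.

For a query $p=p_{l,j}$ with answer $u$, put $\Gamma=F(u)-F(o_K)$. By (18),

$$\Gamma\ge\beta_{l+1}+\tfrac14\rho^{2l}-\beta_K\ge64\rho^{2K}.$$

Moreover, $\Gamma\ge\|u\|_\infty-2$ and $\|o_K\|_\infty\le2$, so $\|u-o_K\|\le\sqrt n(\Gamma+4)$. Since $(p-u)/\eta\in\partial F(u)$ and $64\rho^{2K}\le1/4$,

$$\|p-u\|\ge\frac{\eta\,\Gamma}{\sqrt n\,(\Gamma+4)}\ge\frac{2\eta\rho^{2K}}{\sqrt n}=\frac D{n^2}\,2^{-12K}.$$

As $K\le1+k/n$, this proves (7).

**Step 5:** Suppose $D/\varepsilon\ge(64n)^4$. By (7), guaranteeing residual $\varepsilon$ requires both $k\ge2R/\varepsilon-1$ and

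$$k\ge\frac n{12}\log_2\frac D{2^{12}n^2\varepsilon}\ge\frac n{24}\log_2\frac D\varepsilon.$$

This is the lower bound in (8). The upper bounds follow from Corollary 3.1, with either of the two stated choices of weights. □
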